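\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cQ}{\mathfrak{Q}}
\newcommand{\cM}{\mathfrak{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vG}{\mathsf{G}}
\newcommand{\vS}{\mathsf{S}}
\newcommand{\vD}{\mathsf{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf A horizon-free bound on the price of rectangularity for linear systems with norm-like costs}
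\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributionally robust stochastic control the induced sets of transition kernels are in general not rectangular, so dynamic programming solves the game formulation and only bounds the static one from above. We show that for unconstrained linear systems with seminorm costs and $n$-dimensional state, this upper bound is at most $69\sqrt n$ times the static value. This holds for every horizon and for arbitrary stagewise ambiguity sets on finite supports. If the sets are convex and the means are known, the same factor bounds the duality gap of the static formulation. A factor of order $(n/\log n)^{1/3}$ is unavoidable. The upper bound extends, with a different factor, to sums of convex subquadratic functions of seminorms. For quadratic costs the sharp factor between the game and static values is $2$.
\end{abstract}

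{\bf Keywords:} stochastic optimal control, distributional robustness, rectangularity, game formulation, duality gap, martingales

\section{Introduction}

Consider a finite horizon control problem with state equations and total cost
\begin{equation}\label{model}
x_{t+1}=A_tx_t+B_tu_t+\xi_t,\quad t=1,\dots,T,\qquad\qquad C(z):=\sum_{t=1}^{T+1}c_t(z_t).
\end{equation}
Here $x_t\in\R^n$ is the state, $x_1$ is given, $u_t$ is an unconstrained control vector and $\xi_t$ is the noise. We write $z_t=(x_t,u_t)$ for $t\le T$ and $z_{T+1}=x_{T+1}$, and call $z=(z_1,\dots,z_{T+1})$ a trajectory. The costs $c_t$ are finite, nonnegative and convex. A policy $\pi$ sets $u_t=\pi_t(\xi_1,\dots,\xi_{t-1})$. About the distribution of $\xi_t$ it is only known that it belongs to an ambiguity set $\cQ_t$.

There are two ways to make this problem distributionally robust. In the \emph{static} formulation nature selects distributions $Q_t\in\cQ_t$ in advance, and the noise is independent across stages. In the \emph{game} formulation nature selects $Q_t$ after seeing the current state. We denote the optimal values by $\vS$ and $\vG$. The static formulation is the direct model of independent noise with unknown distributions, while the game formulation is the one that has dynamic programming equations. Always $\vS\le\vG$, and we refer to $\vG/\vS$ as the \emph{price of rectangularity}.

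For Markov Decision Processes the two formulations agree when the set of transition kernels is rectangular \cite{iyengar,nilim,wkr}. Li and Shapiro \cite{lishapiro} used this equivalence to derive the dynamic equations and strong duality of the static formulation in a unified way. They also observed that the approach breaks down for control models. One noise distribution drives the transitions from all states, so in natural situations rectangularity forces $\cQ_t$ to be a singleton. Later work showed that rectangularity is essentially necessary for exact dynamic programming with general costs \cite{gsw}, and that static problems are computationally hard without it \cite{wkr,lihard}.

For control models the known results concern particular ambiguity sets. The two values coincide in inventory models with known means and supports \cite{shapiro12}, and can differ when variances are known as well \cite{xin}. Static linear quadratic problems with divergence balls are solved in \cite{task1,task2}. A general account of the game formulation is given in \cite{shapiroli}, and multiplicative comparisons of static and nested risk measures are studied in \cite{ips}.

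Without structure in the dynamics, the price of rectangularity can be exponential in the horizon. Let $\xi_t=\pm1$ be a fair coin at odd stages and have an arbitrary distribution at even stages. Charge one unit if every even stage repeats the preceding outcome. Four states suffice to record this, and $\vG=1$ while $\vS=2^{-T/2}$.

We show that linear systems with norm-like costs behave differently. If the costs $c_t$ are seminorms, then
\begin{equation}\label{headline}
\vS\le\vG\le 69\sqrt n\;\vS .
\end{equation}
The factor does not depend on the horizon, the ambiguity sets, the seminorms or the matrices $A_t,B_t$, and no stability or controllability is required. Thus the dynamic equations of the game solve the static problem up to a factor determined by the state dimension alone. We are not aware of an earlier bound that is uniform in both the horizon and the ambiguity sets. As in \cite{lishapiro}, we assume that the noise has finite support. The supports do not enter the constants.

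The paper is organized in the following way. Section \ref{sec-form} describes the formulations and the class of costs. This class consists of sums of convex functions of seminorms with growth exponent $p\in[1,2]$.

Section \ref{sec-mart} contains the main step, a comparison theorem for risk neutral control. Replacing martingale difference noise by independent noise with the same marginals reduces the optimal cost by a factor of at most $O(n^{p/2})$, for every horizon. This can be viewed as a multistage counterpart of the price of correlations of \cite{adsy}.

In Section \ref{sec-price} we deduce \eqref{headline} and its extension to $p\in[1,2]$. For convex ambiguity sets with known means we obtain the same bound for the duality gap of the static formulation. We also treat $p$-th powers of Euclidean norms with $1<p<\infty$, where classical martingale decoupling removes the dependence on $n$.

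In Section \ref{sec-lower} we show that with seminorm costs the price can be of order $(n/\log n)^{1/3}$. We also show that the comparison theorem is sharp for $p=1$ up to a logarithm, and that some growth condition on the costs is needed. We do not determine the exact exponent of $n$ in \eqref{headline}, and our results do not cover hard constraints on states or controls.

We use $|\cdot|$ for the Euclidean norm, $\preceq$ for the semidefinite order and $M^+$ for the pseudoinverse. Besides Sion's minimax theorem \cite{sion} and basic convex analysis \cite{rock}, we rely on three classical facts.
\begin{itemize}
\item[(F1)] (John \cite{john}.) For a seminorm $\|\cdot\|$ on $\R^m$ there is a matrix $H$ with $|Hz|\le\|z\|\le\sqrt m\,|Hz|$ for all $z$.
\item[(F2)] (Burkholder \cite{burk}.) Let $1<q<\infty$ and $q^*:=\max\{q,q/(q-1)\}$. For Hilbert space valued martingale differences $d_k$ and numbers $\theta_k\in[-1,1]$, we have $\|\sum\theta_kd_k\|_{L_q}\le(q^*-1)\|\sum d_k\|_{L_q}$.
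\item[(F3)] (\cite[Theorem 5.17]{meckes}.) Let $f$ be a function of finitely many independent Haar distributed matrices in $SO(k)$, which is $L$-Lipschitz in the Euclidean norm of all their entries. Then $\PP(f\ge\E f+r)\le\exp(-(k-2)r^2/(24L^2))$ for $r>0$.
\end{itemize}

\section{Game and static formulations}\label{sec-form}

We make the following assumption throughout the paper.

\begin{assumption}\label{ass-sets}
Each $\cQ_t$ is a nonempty closed convex set of probability distributions on a finite set $\Xi_t\subset\R^n$.
\end{assumption}

For a distribution $\mu$ of $(\xi_1,\dots,\xi_T)$ let $v(\mu):=\inf_\pi\E^\pi_\mu[C(z)]$ be the risk neutral optimal value. The static formulation and its dual have the optimal values
\begin{equation}\label{static}
\vS:=\inf_\pi\ \sup_{Q_1\in\cQ_1,\dots,Q_T\in\cQ_T}\E^\pi_{Q_1\times\cdots\times Q_T}[C(z)],\qquad
\vD:=\sup_{Q_1\in\cQ_1,\dots,Q_T\in\cQ_T}v(Q_1\times\cdots\times Q_T).
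\end{equation}
The game formulation has the value $\vG:=V_1(x_1)$, where $V_{T+1}=c_{T+1}$ and
\begin{equation}\label{dp}
V_t(x)=\inf_u\Big\{c_t(x,u)+\max_{Q\in\cQ_t}\E_Q\big[V_{t+1}(A_tx+B_tu+\xi)\big]\Big\},\qquad t=T,\dots,1.
\end{equation}
Replacing arbitrary sets $\cQ_t$ by their closed convex hulls changes neither $\vS$ nor $\vG$. Hence convexity in Assumption \ref{ass-sets} is a restriction only in statements about $\vD$. By Jensen's inequality, randomized policies do not improve any of the three values.

Let $\cM$ be the set of distributions of $(\xi_1,\dots,\xi_T)$ under which the conditional distribution of each $\xi_t$ given the past belongs to $\cQ_t$. The next statement is standard (cf.\ \cite{lishapiro,shapiroli}).

\begin{proposition}\label{pr-minimax}
It holds that $\vD\le\vS\le\vG=\max_{\mu\in\cM}v(\mu)$.
\end{proposition}

\begin{proof}
A policy that attains the infima in \eqref{dp} within $\delta$ has expected cost at most $\vG+T\delta$ under every $\mu\in\cM$. Against any policy, maximizers in \eqref{dp} define $\mu\in\cM$ with expected cost at least $\vG$. Hence $\vG=\inf_\pi\max_{\mu\in\cM}\E^\pi_\mu[C(z)]$. Since $\cM$ contains the product measures, $\vS\le\vG$. The inequality $\vD\le\vS$ is weak duality.

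The set $\cM$ is defined by requiring each vector $\mu(\xi_1,\dots,\xi_{t-1},\cdot)$ to lie in the closed convex cone generated by $\cQ_t$. So it is convex and compact. The expected cost is linear in $\mu$, and is finite and convex in the finite dimensional vector $\pi$. Sion's theorem completes the proof.
\end{proof}

We now specify the class of costs.

\begin{assumption}\label{ass-cost}
There is $p\in[1,2]$ such that every $c_t$ is a finite sum of functions $\phi(\|z\|)$. Here $\|\cdot\|$ is a seminorm, and $\phi:\R_+\to\R_+$ is convex with $\phi(0)=0$ and
\[
\phi(\theta r)\le\theta^p\phi(r)\quad\text{for all }\theta\ge1,\ r\ge0 .
\]
Both the seminorm and $\phi$ may differ from term to term. If $p>1$, the controls have dimension at most $n$.
\end{assumption}

For $p=1$ the assumption says exactly that every $c_t$ is a seminorm. For $p=2$ it covers sums of absolute values, maximum norms, Huber functions and convex quadratic forms. The last requirement can always be met by padding the state with zeros. Under Assumption \ref{ass-cost}, each $c=c_t$ satisfies
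\begin{equation}\label{growth}
c(\theta z)\le\max\{|\theta|,|\theta|^p\}\,c(z)\quad(\theta\in\R),\qquad c(z\pm z')\le2^{p-1}\big(c(z)+c(z')\big).
\end{equation}
For $p>1$ we also need an inequality of von Bahr--Esseen type \cite{vbe}.

\begin{lemma}\label{lem-type}
Let $c$ be a function on $\R^m$ of the form specified in Assumption \ref{ass-cost}, and let $d_1,\dots,d_k$ be martingale differences in $\R^m$. Then $\E\, c(\sum_s d_s)\le 8m^{p/2}\sum_s\E\, c(d_s)$.
\end{lemma}

\begin{proof}
By (F1) and the growth condition, it suffices to show that $\E\phi(|\sum d_s|)\le8\sum\E\phi(|d_s|)$.

The ratio $\phi(r)/r$ is nondecreasing and $\phi(r)/r^2$ is nonincreasing. Therefore $\phi(r')/r'\le(1+r'/r)\phi(r)/r$ for all $r,r'>0$. It follows that the least concave majorant $\gamma$ of $\phi(r)/r$ satisfies $\phi(r)/r\le\gamma(r)\le2\phi(r)/r$. The convex function $\Phi(x):=\int_0^{|x|}\gamma(r)dr$ then lies between $\phi(|x|)/2$ and $2\phi(|x|)$.

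Let $\nabla\Phi(x):=\gamma(|x|)x/|x|$, with $\nabla\Phi(0):=0$. We claim that $|\nabla\Phi(x+d)-\nabla\Phi(x)|\le2\gamma(|d|)$ for $d\neq0$. This is clear if $\gamma(r)$ equals $1$ or $r$. It also holds if $\gamma(r)=\min\{r,a\}$, since then $\nabla\Phi$ is the projection onto a ball of radius $a$. Every nonnegative concave function on $(0,\infty)$ is a nonnegative mixture of such functions, which proves the claim.

Integrating along a segment gives $\Phi(x+d)\le\Phi(x)+\ip{\nabla\Phi(x)}{d}+2\Phi(d)$. Hence $\E\Phi(\sum d_s)\le2\sum\E\Phi(d_s)$, and the result follows.
\end{proof}

\section{Martingale noise and independent noise}\label{sec-mart}

There is no ambiguity in this section. Let $\Omega$ be a finite probability space whose points have positive probability. Let $\F_0\subset\dots\subset\F_T$ be a filtration with $\F_0$ trivial, and write $\E_t:=\E[\,\cdot\,|\F_t]$. Let $\eta_t$ be $\F_t$-measurable with values in $\R^n$ and $\E_{t-1}\eta_t=0$.

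We compare two problems of the form \eqref{model}, both with $x_1=0$. In the first, the noise is $\eta$ and $u_t$ is $\F_{t-1}$-measurable. Its optimal value is denoted $v^{\rm mart}$. In the second, the noise consists of independent vectors $\zeta_t$, with $\zeta_t$ distributed as $\eta_t$, and $u_t$ is a function of $\zeta_1,\dots,\zeta_{t-1}$. Its optimal value is denoted $v^{\rm ind}$.

\begin{theorem}\label{th-mart}
Suppose that Assumption \ref{ass-cost} holds. Then
\[
v^{\rm mart}\le K_0\,n^{p/2}\,v^{\rm ind},
\]
where $K_0$ is an absolute constant. For $p=1$ one can take $K_0=34$.
\end{theorem}

The proof turns a dual solution of the first problem into a dual solution of the second. A dual solution is a sum of responses, one for each stage, and it is natural to add up independent copies of these responses. For seminorm costs, however, a dual solution must be bounded at all stages with probability one. The sum of independent copies is only bounded in mean square. Stopping it at its first large value would discard all later stages.

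We therefore first modify the responses so that, when no new response is added, a suitable measure of their sum cannot increase. It is then enough to skip a stage whenever this measure is large. The distinction between small and large responses is in the spirit of Gundy's decomposition \cite{gundy}.

\subsection{Adjoint responses}

For $\alpha,\beta\in\R^n$ define
\[
J_t(\alpha,\beta):=(\alpha-A_t^\top\beta,\ -B_t^\top\beta)\quad(t\le T),\qquad J_{T+1}(\alpha,\beta):=\alpha .
\]
For any trajectory $z$ with noise $\xi$ and any vectors $r_{s+1},\dots,r_{T+2}\in\R^n$, the state equations give the telescoping identity
\begin{equation}\label{telescope}
\sum_{t=s+1}^{T+1}\ip{J_t(r_t,r_{t+1})}{z_t}=\ip{r_{s+1}}{x_{s+1}}+\sum_{t=s+1}^{T}\ip{r_{t+1}}{\xi_t}.
\end{equation}

\begin{lemma}\label{lem-dual}
There are random vectors $y_t$, random variables $h_t\ge0$ $(1\le t\le T+1)$, and $\F_s$-measurable random vectors $a_{s,t}\in\R^n$ $(1\le s\le T,\ s<t\le T+2)$ with the following properties.
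\begin{itemize}
\item[{\rm(i)}] $\ip{y_t}{z}\le c_t(z)+h_t$ for all $z$. If $p=1$, then $h_t=0$.
\item[{\rm(ii)}] For $s<t\le T+1$, the vector $b_{s,t}:=J_t(a_{s,t},a_{s,t+1})$ equals $\E_sy_t-\E_{s-1}y_t$.
\item[{\rm(iii)}] The numbers $\rho_s:=\E\ip{a_{s,s+1}}{\eta_s}$ satisfy $\sum_s\rho_s=v^{\rm mart}+\sum_t\E h_t$.
\end{itemize}
\end{lemma}

\begin{proof}
The adapted trajectories form a finite dimensional affine space. The function $z\mapsto\E\, C(z)$ is finite, convex and even, so it is constant along each of its recession directions. Hence it attains its minimum over this affine space at some $z^*$ \cite[Theorem 27.3]{rock}.

By the optimality conditions, there are $\F_{t-1}$-measurable subgradients $y_t\in\partial c_t(z_t^*)$ such that $\E\sum_t\ip{y_t}{z_t}=0$ for every adapted trajectory $z$ with zero noise and zero initial state. Set $h_t:=\ip{y_t}{z^*_t}-c_t(z_t^*)$. Then (i) is the subgradient inequality, and taking $z=0$ shows that $h_t\ge0$. If $c_t$ is positively homogeneous, then $h_t=0$.

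For $t\le T$ split $y_t=(y_t^x,y_t^u)$ into its state and control parts. Define the costates
\[
\lambda_{T+2}:=0,\qquad\lambda_{T+1}:=y_{T+1},\qquad\lambda_t:=y_t^x+A_t^\top\E_{t-1}\lambda_{t+1}.
\]
For a trajectory with zero noise and zero initial state, summation by parts gives
\[
\E\sum_t\ip{y_t}{z_t}=\sum_{t\le T}\E\ip{y_t^u+B_t^\top\E_{t-1}\lambda_{t+1}}{u_t}.
\]
This vanishes for all adapted controls, so $y_t=J_t(\lambda_t,\E_{t-1}\lambda_{t+1})$. Put $a_{s,t}:=\E_s\lambda_t-\E_{s-1}\lambda_t$. Applying $\E_s-\E_{s-1}$ to the formula for $y_t$ gives (ii).

Finally, $z_t^*$ is $\F_{t-1}$-measurable, so $\E\ip{y_t}{z_t^*}=\E\ip{J_t(\lambda_t,\lambda_{t+1})}{z_t^*}$. By \eqref{telescope} with $s=0$, the sum of these terms is $\sum_s\E\ip{\lambda_{s+1}}{\eta_s}$. This equals $\sum_s\rho_s$ because $\E_{s-1}\eta_s=0$, and (iii) follows.
\end{proof}

We call the sequence $(a_{s,t})_{t>s}$ the \emph{response} of stage $s$. The whole sequence is $\F_s$-measurable. By (ii), every $\F_s$-measurable scalar $f$ satisfies
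\begin{equation}\label{transfer}
\E[f\,b_{s,t}]=\E\big[(f-\E_{s-1}f)\,y_t\big].
\end{equation}
The same holds for vectors $f$, with inner products in place of products.

\subsection{Rerouting the responses}

For a positive semidefinite $n\times n$ matrix $M$ let $|w|_M:=\inf\{\theta\ge0:\ ww^\top\preceq\theta^2M\}$. This equals $(w^\top M^+w)^{1/2}$ on the range of $M$, where it is a norm, and $+\infty$ elsewhere. We use two immediate properties:
\begin{align}
LML^\top\preceq M'&\ \Longrightarrow\ |Lw|_{M'}\le|w|_M,\label{contract}\\
\textstyle\sum_s\E[w_sw_s^\top]\preceq M&\ \Longrightarrow\ \textstyle\sum_s\E|w_s|_M^2\le{\rm tr}(M^+M)\le n.\label{trace}
\end{align}

For $1\le t\le T+1$ and $1\le s\le T$ define
\[
M_t:=\sum_{s<t}\E[a_{s,t}a_{s,t}^\top],\qquad
\tau_s:=\min\big\{t:\ s<t\le T+1,\ |a_{s,t}|_{M_t}\le\sqrt n\big\},
\]
with $\min\emptyset=\infty$. Thus $\tau_s$ is the first stage at which the response of stage $s$ is small. It is $\F_s$-measurable. By \eqref{trace} and Markov's inequality,
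\begin{equation}\label{few}
\sum_{s<t}\PP(\tau_s>t)\le1,\qquad t\le T+1.
\end{equation}

From stage $\tau_s$ on, we replace the response by the solution of a deterministic linear recursion. This recursion is a least squares fit in which every response is counted once from its start, and a second time from $\tau_s$ on. Namely, let $\kappa_{s,t}:=1+\one\{\tau_s\le t\}$ and
\begin{equation}\label{NL}
N_t:=\sum_{s<t}\E[\kappa_{s,t}\,a_{s,t}a_{s,t}^\top],\qquad
L_t:=\Big(\sum_{s<t}\E[\kappa_{s,t}\,a_{s,t+1}a_{s,t}^\top]\Big)N_t^+ .
\end{equation}
The rerouted response is
\[
r_{s,t}:=a_{s,t}\quad(s<t\le\tau_s),\qquad r_{s,t+1}:=L_tr_{s,t}\quad(t\ge\tau_s).
\]
In particular $r_{s,s+1}=a_{s,s+1}$. Let $g_{s,t}:=r_{s,t}\one\{\tau_s\le t\}$ and $k_{s,t}:=a_{s,t}\one\{\tau_s=t\}$. With $g_{s,s}:=0$ we have
\begin{equation}\label{recursion}
g_{s,t+1}=L_tg_{s,t}+k_{s,t+1},\qquad s\le t\le T.
\end{equation}

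\begin{lemma}\label{lem-reroute}
The following holds.
\begin{itemize}
\item[{\rm(i)}] $|L_tw|_{N_{t+1}}\le|w|_{N_t}$ for all $w$ and $t\le T$.
\item[{\rm(ii)}] $|k_{s,t}|_{N_t}\le\sqrt n\,\one\{\tau_s=t\}$.
\item[{\rm(iii)}] $\sum_{s<t}\E[g_{s,t}g_{s,t}^\top]\preceq N_t$.
\item[{\rm(iv)}] For every $w$ in the range of $N_t$ there are $\F_s$-measurable scalars $f_s$ such that
\[
J_t(w,L_tw)=\sum_{s<t}\E[f_sb_{s,t}]\quad\text{and}\quad\sum_{s<t}\E f_s^2\le2|w|_{N_t}^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
The vectors $a_{s,t}$ lie in the range of $N_t$. Expanding the weighted second moment of the residuals $a_{s,t+1}-L_ta_{s,t}$, which is positive semidefinite, gives
\[
L_tN_tL_t^\top\preceq\sum_{s<t}\E[\kappa_{s,t}\,a_{s,t+1}a_{s,t+1}^\top].
\]
Now $\kappa_{s,t+1}=\kappa_{s,t}+\one\{\tau_s=t+1\}$ for $s<t$, and $\kappa_{t,t+1}\ge\one\{\tau_t=t+1\}$. Therefore
\begin{equation}\label{lyap}
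L_tN_tL_t^\top+\sum_{s\le t}\E[k_{s,t+1}k_{s,t+1}^\top]\preceq N_{t+1}.
\end{equation}
Together with \eqref{contract} this proves (i). Claim (ii) follows from $M_t\preceq N_t$ and the definition of $\tau_s$.

The two terms on the right of \eqref{recursion} are supported on disjoint events, so their second moments add. Hence (iii) follows from \eqref{lyap} by induction on $t$.

For (iv) take $f_s:=\kappa_{s,t}\ip{a_{s,t}}{N_t^+w}$. By \eqref{NL}, $\sum_{s<t}\E[f_sa_{s,t}]=w$ and $\sum_{s<t}\E[f_sa_{s,t+1}]=L_tw$. The first formula follows because $J_t$ is linear, and the second because $\kappa_{s,t}^2\le2\kappa_{s,t}$.
\end{proof}

\subsection{Selecting the stages}

We realize the independent noise on $\Omega^T$. Let $\omega_1,\dots,\omega_T$ be independent samples from $\Omega$, and put $\zeta_s:=\eta_s(\omega_s)$. Expectation on $\Omega^T$ is denoted $\Eb$, while $\E$ and $\PP$ still refer to $\Omega$.

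Define indicators $\eps_t\in\{0,1\}$ recursively. Given $\eps_1,\dots,\eps_{t-1}$, let
\begin{align*}
U_t&:=\sum_{s<t}\eps_s\big(g_{s,t}(\omega_s)-\E g_{s,t}\big),\\
\Lambda_t&:=\sum_{s<t}\eps_s\big(\one\{\tau_s(\omega_s)>t\}+\PP(\tau_s>t)\big),\\
\Psi_t&:=n^{-1/2}|U_t|_{N_t}+\Lambda_t .
\end{align*}
Set $\eps_t:=1$ if $\Psi_t\le6$ and $\rho_t>0$, and $\eps_t:=0$ otherwise. Both $\Psi_t$ and $\eps_t$ are functions of $\omega_1,\dots,\omega_{t-1}$.

The next lemma is the reason why the horizon does not appear in our bounds.

\begin{lemma}\label{lem-select}
{\rm(i)} $\Psi_t\le8$ at every point of $\Omega^T$, for all $t\le T+1$. {\rm(ii)} If $\rho_t>0$, then $\Eb\,\eps_t\ge1/2$.
\end{lemma}

\begin{proof}
Let $\delta_t:=\sum_{s\le t}\eps_s\big(\one\{\tau_s(\omega_s)=t+1\}+\PP(\tau_s=t+1)\big)$. Since $\tau_t>t$, we have
\[
\Lambda_{t+1}=\Lambda_t+2\eps_t-\delta_t .
\]
By \eqref{recursion},
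\[
U_{t+1}=L_tU_t+\sum_{s\le t}\eps_s\big(k_{s,t+1}(\omega_s)-\E k_{s,t+1}\big).
\]
Lemma \ref{lem-reroute}(i),(ii) then give $|U_{t+1}|_{N_{t+1}}\le|U_t|_{N_t}+\sqrt n\,\delta_t$. Consequently $\Psi_{t+1}\le\Psi_t+2\eps_t$. Since $\Psi_1=0$, and $\eps_t=0$ whenever $\Psi_t>6$, claim (i) follows.

For fixed $t$, the terms of $U_t$ are martingale differences in $s$. Hence
\[
\Eb[U_tU_t^\top]\preceq\sum_{s<t}\E[g_{s,t}g_{s,t}^\top]\preceq N_t,
\]
and $\Eb|U_t|_{N_t}\le\sqrt n$ by \eqref{trace}. Also $\Eb\Lambda_t\le2$ by \eqref{few}. Thus $\Eb\Psi_t\le3$, and Markov's inequality gives (ii).
\end{proof}

\subsection{Proof of the comparison theorem}

\begin{proof}[Proof of Theorem \ref{th-mart}]
Let $Z$ be the trajectory of an arbitrary policy in the problem with noise $\zeta$, and let $X_t$ be its states. Define
\[
R_{s,t}:=\eps_s\big(r_{s,t}(\omega_s)-\E r_{s,t}\big),\qquad Y_t:=\sum_{s<t}J_t(R_{s,t},R_{s,t+1}).
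\]
We estimate $\sum_t\Eb\ip{Y_t}{Z_t}$ from below and from above.

\emph{Lower estimate.} Apply \eqref{telescope} to the sequence $(R_{s,t})_{t>s}$. This sequence is a function of $\omega_1,\dots,\omega_s$, so the terms $\ip{R_{s,t+1}}{\zeta_t}$ with $t>s$ have mean zero. The vector $X_{s+1}-\zeta_s$ is a function of $\omega_1,\dots,\omega_{s-1}$, and $R_{s,s+1}$ has mean zero given these variables. What remains is $\Eb\ip{R_{s,s+1}}{\zeta_s}=\rho_s\Eb\,\eps_s$. Summing over $s$ and using Lemmas \ref{lem-select}(ii) and \ref{lem-dual}(iii), we obtain
\begin{equation}\label{below}
\sum_t\Eb\ip{Y_t}{Z_t}\ \ge\ \tfrac12\sum_s\max\{\rho_s,0\}\ \ge\ \tfrac12\,v^{\rm mart}+\tfrac12\sum_t\E h_t .
\end{equation}

\emph{Decomposition of $Y_t$.} Fix $t$. The vector $J_t(r_{s,t},r_{s,t+1})$ equals $b_{s,t}$ if $\tau_s>t$, and $J_t(g_{s,t},L_tg_{s,t})$ otherwise. With $\chi_s:=\eps_s\one\{\tau_s(\omega_s)>t\}$ we can therefore write $Y_t=Y_t'+Y_t''$, where
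\[
Y_t':=J_t(U_t,L_tU_t)-\sum_{s<t}\eps_s\E\big[\one\{\tau_s>t\}b_{s,t}\big],\qquad
Y_t'':=\sum_{s<t}\chi_s\,b_{s,t}(\omega_s).
\]
Note that $\sum_{s<t}\chi_s\le\Lambda_t\le8$.

Fix a point of $\Omega^T$, so that $U_t$ and the $\eps_s$ are constants. By Lemma \ref{lem-reroute}(iv) and \eqref{few}, we have $Y_t'=\sum_{s<t}\E[f_sb_{s,t}]$ for some $\F_s$-measurable $f_s$ with $(\sum\E f_s^2)^{1/2}\le\sqrt2\,|U_t|_{N_t}+1$. Put $\psi:=\sum_{s<t}(f_s-\E_{s-1}f_s)$. Then \eqref{transfer} and the orthogonality of martingale differences give
\begin{equation}\label{psi}
Y_t'=\E[\psi\,y_t],\qquad(\E\psi^2)^{1/2}\le\sqrt2\,|U_t|_{N_t}+1\le13\sqrt n .
\end{equation}

\emph{Upper estimate for $p=1$.} Here $h_t=0$, so $|\ip{y_t}{z}|\le c_t(z)$ and $|\ip{b_{s,t}}{z}|\le2c_t(z)$ for all $z$. Hence
\[
\ip{Y_t}{Z_t}\le\big(\sqrt2\,|U_t|_{N_t}+1+2\Lambda_t\big)c_t(Z_t)\le(2\sqrt n\,\Psi_t+1)c_t(Z_t)\le17\sqrt n\,c_t(Z_t).
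\]
Together with \eqref{below} this gives $v^{\rm mart}\le34\sqrt n\,\Eb\, C(Z)$.

\emph{Upper estimate for $1<p\le2$.} At the fixed point of $\Omega^T$, Lemma \ref{lem-dual}(i), \eqref{growth} and \eqref{psi} yield
\begin{equation}\label{first}
\ip{Y_t'}{Z_t}=\tfrac14\E\ip{y_t}{4\psi Z_t}\le\tfrac14\E h_t+\tfrac14\E\,c_t(4\psi Z_t)\le\tfrac14\E h_t+\tfrac12(52\sqrt n)^p\,c_t(Z_t).
\end{equation}

To treat $Y''_t$, define $e_s(\omega):=\Eb[\chi_sZ_t\,|\,\omega_s=\omega]$ for $\omega\in\Omega$. The vector $\chi_sZ_t$ depends on $\omega_s$ only through $\eta_s$ and $\tau_s$, so $e_s$ is $\F_s$-measurable. By Jensen's inequality,
\[
\sum_{s<t}\E\,c_t(e_s)\le\Eb\sum_{s<t}\chi_s\,c_t(Z_t)\le8\,\Eb\,c_t(Z_t).
\]
Let $W:=\sum_{s<t}(e_s-\E_{s-1}e_s)$. By \eqref{growth} and Jensen's inequality, $\E\,c_t(e_s-\E_{s-1}e_s)\le4\,\E\,c_t(e_s)$. Lemma \ref{lem-type} with $m\le2n$ then gives $\E\,c_t(W)\le256(2n)^{p/2}\,\Eb\,c_t(Z_t)$. Using \eqref{transfer} we get
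\begin{equation}\label{second}
\Eb\ip{Y''_t}{Z_t}=\E\ip{y_t}{W}\le\tfrac14\E h_t+\tfrac14\E\,c_t(4W)\le\tfrac14\E h_t+1024(2n)^{p/2}\,\Eb\,c_t(Z_t).
\end{equation}

Now take the expectation of \eqref{first}, add \eqref{second}, sum over $t$ and compare with \eqref{below}. The terms $\E h_t$ cancel, and we are left with $v^{\rm mart}\le K_0n^{p/2}\,\Eb\, C(Z)$ for an absolute constant $K_0$.

In both cases it remains to take the infimum over policies.
\end{proof}

\section{Price of rectangularity and duality}\label{sec-price}

\subsection{Seminorm and subquadratic costs}

We return to the formulations of Section \ref{sec-form}. The noise generated by nature in the game is the sum of its conditional means and a martingale difference sequence. A static policy handles the first part by averaging, and Theorem \ref{th-mart} handles the second.

\begin{theorem}\label{th-main}
Suppose that Assumptions \ref{ass-sets} and \ref{ass-cost} are fulfilled. Then the following holds with an absolute constant $K$, for every horizon, initial state and matrices $A_t,B_t$.
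\begin{itemize}
\item[{\rm(i)}] $\vS\le\vG\le Kn^{p/2}\,\vS$.
\item[{\rm(ii)}] If for each $t$ all distributions in $\cQ_t$ have the same mean, then $\vD\le\vS\le\vG\le Kn^{p/2}\,\vD$.
\end{itemize}
For $p=1$ one can take $K=69$.
\end{theorem}

\begin{proof}
By Proposition \ref{pr-minimax} we can choose $\mu\in\cM$ with $v(\mu)=\vG$. Let $\Omega$ be the support of $\mu$, with the filtration generated by $\xi$. Let $Q_t(\omega)\in\cQ_t$ be the conditional distribution of $\xi_t$ given $\F_{t-1}$. Let $m_t$ be its mean, and put $\eta_t:=\xi_t-m_t$.

Suppose that $\bar z$ is an adapted trajectory with initial state $x_1$ and noise $m$. Adding to it an optimal trajectory with zero initial state and noise $\eta$ gives an adapted trajectory with noise $\xi$. By \eqref{growth} and Theorem \ref{th-mart},
\begin{equation}\label{split}
\vG\le2^{p-1}\big(\E\, C(\bar z)+K_0n^{p/2}v^{\rm ind}\big).
\end{equation}

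(i) Let $\pi$ be a policy whose worst-case cost in the static formulation is $\sigma$. Denote its trajectory by $Z(\xi_1,\dots,\xi_T)$. For $P=(P_1,\dots,P_T)$ with $P_t\in\cQ_t$, let $\bar Z(P)$ be the mean of $Z$ under $P_1\times\cdots\times P_T$. By linearity, $\bar Z(P)$ is a trajectory with initial state $x_1$, driven by the means of the $P_t$. Its control at stage $t$ depends only on $P_1,\dots,P_{t-1}$. By Jensen's inequality $C(\bar Z(P))\le\sigma$. Hence $\bar z(\omega):=\bar Z(Q_1(\omega),\dots,Q_T(\omega))$ can be used in \eqref{split}, and $\E\, C(\bar z)\le\sigma$.

Next let $\omega_1,\dots,\omega_T$ be independent samples from $\Omega$, and put $P_t:=Q_t(\omega_t)$ and $\xi'_t:=\xi_t(\omega_t)$. Given $P$, the vectors $\xi'_t$ are independent with distributions $P_t$. Therefore $Z(\xi')$ has expected cost at most $\sigma$. The difference $Z(\xi')-\bar Z(P)$ is a trajectory with zero initial state and noise $\zeta_t=\eta_t(\omega_t)$. By \eqref{growth} its expected cost is at most $2^p\sigma$.

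The control of this trajectory at stage $t$ is a function of $\omega_1,\dots,\omega_{t-1}$. By independence, its conditional expectation given $\zeta$ is a function of $\zeta_1,\dots,\zeta_{t-1}$. Taking this conditional expectation preserves the state equations and does not increase the expected cost. Thus $v^{\rm ind}\le2^p\sigma$. Letting $\sigma$ decrease to $\vS$ in \eqref{split}, we get
\begin{equation}\label{final}
\vG\le2^{p-1}\big(1+2^pK_0n^{p/2}\big)\,\vS .
\end{equation}
For $p=1$ the factor is $1+68\sqrt n\le69\sqrt n$.

(ii) Now the $m_t$ are deterministic. The marginal distribution $\bar Q_t$ of $\xi_t$ under $\mu$ belongs to $\cQ_t$ by convexity. Let $Z$ be the trajectory of any policy under $\bar Q:=\bar Q_1\times\cdots\times\bar Q_T$, and let $\sigma$ be its expected cost. Then $\bar z:=\E_{\bar Q}Z$ has cost at most $\sigma$, and the trajectory $Z-\bar z$ shows that $v^{\rm ind}\le2^p\sigma$. Hence \eqref{final} holds with $v(\bar Q)\le\vD$ in place of $\vS$.
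\end{proof}

\begin{remark}
A Markovian policy that attains the infima in \eqref{dp} within $\delta$ has static worst-case cost at most $\vG+T\delta$. So the dynamic equations supply a policy, and not only a value, that is within the factor $Kn^{p/2}$ of the static optimum, up to an arbitrarily small error. In particular, Theorem \ref{th-main} remains true if the static formulation is restricted to Markovian policies, as in \cite{lishapiro}. In case (ii) the proof also identifies a nearly worst-case product measure. It is the product of the marginals of nature's optimal strategy in the game. \hfill$\square$
\end{remark}

\begin{remark}
Tracking costs $c_t(z_t-\hat z_t)$ are covered, since subtracting the targets $\hat z_t$ only translates $x_1$ and the sets $\Xi_t$. Discounting is covered because the costs depend on $t$. If convex costs $\tilde c_t$ satisfy $c_t\le\tilde c_t\le\gamma c_t$, with $c_t$ as in Assumption \ref{ass-cost}, then Theorem \ref{th-main} holds for $\tilde c_t$ with $\gamma K$ in place of $K$. This applies, for example, to unequal positive holding and backlog costs. \hfill$\square$
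\end{remark}

\subsection{Powers of Euclidean norms}

For Euclidean norms raised to a power $p>1$, the dimension disappears as well. The tool is the decoupling inequality of McConnell and Hitczenko \cite{mcconnell,hitczenko}, whose short derivation from (F2) we reproduce from \cite[Section 4.4]{hnvw}. What we add is that the adjoint of decoupling turns a static policy into a policy for the game. Related uses of decoupling for adaptivity gaps, without a controller, appear in \cite{kms}.

\begin{theorem}\label{th-lp}
Suppose that Assumption \ref{ass-sets} holds and $1<p<\infty$. Let every $c_t$ be a finite sum of terms $|Hz|^p$ with matrices $H$. Then $\vG\le(p^*)^p\,\vS$, where $p^*=\max\{p,p/(p-1)\}$. For $p=2$ we have $\vG\le2\,\vS$, and the constant $2$ cannot be improved.
\end{theorem}

\begin{proof}
Choose $\mu\in\cM$ with $v(\mu)=\vG$, and write $\xi_{<t}=(\xi_1,\dots,\xi_{t-1})$. Let $\xi\sim\mu$ have the conditional distributions $Q_t(\xi_{<t})$. Given $\xi$, let $\xi'_1,\dots,\xi'_T$ be independent with $\xi'_t\sim Q_t(\xi_{<t})$. For a function $f$ of $(\xi,\xi')$ define
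\[
\cL f:=\E[f|\xi]+\sum_{t=1}^Tf_t(\xi_{<t},\xi_t),\qquad
f_t(\xi_{<t},w):=\E[f\,|\,\xi_{<t},\xi'_t=w]-\E[f\,|\,\xi_{<t}].
\]
Given $\xi_{<t}$, the vector $\xi'_t$ is independent of $\xi$ and of the other $\xi'_s$. It follows that the linear operator $\cL$ preserves constants and maps $\xi'_t$ to $\xi_t$. It also maps functions of $\xi'_{<t}$ to functions of $\xi_{<t}$.

Let $Z(\xi')$ be the trajectory of a policy with static worst-case cost $\sigma$. Conditioning on $\xi$ shows that $\E\, C(Z)\le\sigma$. By the properties above, $\cL Z$ is the trajectory of a policy under the noise $\xi$. It therefore suffices to show that $\cL$ has norm at most $p^*$ on Euclidean space valued $L_p$, and at most $\sqrt2$ when $p=2$.

Let $1/p+1/q=1$, so that $q^*=p^*$. Let $y$ be a function of $\xi$ with martingale differences $\Delta_t=\Delta_t(\xi_{<t},\xi_t)$. Put $\Delta'_t:=\Delta_t(\xi_{<t},\xi'_t)$ and $y':=\sum_t\Delta'_t$. Then
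\[
\E\ip{y}{f_t(\xi_{<t},\xi_t)}=\E\ip{\Delta_t}{f_t(\xi_{<t},\xi_t)}=\E\ip{\Delta'_t}{f_t(\xi_{<t},\xi'_t)}=\E\ip{\Delta'_t}{f}.
\]
Hence the adjoint of $\cL$ maps $y$ to $y+y'$.

Given $(\xi_{<t},\xi'_{<t})$, the vectors $\xi_t$ and $\xi'_t$ are independent and identically distributed. At each stage, reveal first the unordered pair $\{\xi_t,\xi_t'\}$ and then its order. With respect to this filtration,
\[
\E y,\quad\tfrac12(\Delta_1+\Delta_1'),\quad\tfrac12(\Delta_1-\Delta_1'),\quad\dots,\quad\tfrac12(\Delta_T+\Delta_T'),\quad\tfrac12(\Delta_T-\Delta_T')
\]
is the difference sequence of a martingale with final value $y$. The multipliers $0,1,-1,\dots,1,-1$ transform it into $y'$. By (F2), $\|y+y'\|_{L_q}\le p^*\|y\|_{L_q}$. For $p=2$ we have $\E[y'|\xi]=0$ and $\|y'\|_{L_2}\le\|y\|_{L_2}$, which gives the bound $\sqrt2$.

For sharpness take $n=1$, $T=2$, no control, and the total cost $(\xi_1+\xi_2)^2$. Let $\xi_1=\pm1$ be a fair coin, and let $\cQ_2$ consist of all distributions on $\{-1,1\}$. Then $\vS=2$ and $\vG=4$.
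\end{proof}

\begin{remark}
Suppose the costs are sums of $p$-th powers of arbitrary seminorms, and the controls have dimension at most $n$. For $p\ge2$, Theorem \ref{th-lp} and (F1) give $\vG\le(p\sqrt{2n})^p\,\vS$. Together with Theorem \ref{th-main}, this shows that $\vG^{1/p}\le O(p\sqrt n)\,\vS^{1/p}$ for all $1\le p<\infty$. Since $p^*\to\infty$ as $p\downarrow1$, Theorem \ref{th-lp} by itself gives no bound for costs of linear growth. \hfill$\square$
\end{remark}

\section{Lower bounds}\label{sec-lower}

Unless stated otherwise, the problems in this section have $x_1=0$, $A_t=I$, no control and only a terminal cost. The total cost is then $c_{T+1}(\xi_1+\dots+\xi_T)$.

We first show that polynomial dependence on $n$ in Theorem \ref{th-main} is necessary. The cost measures how well the noise follows a path in a tree. Trees are used in this way for lower bounds in stochastic probing \cite{gns}. Here a tree of exponential size is embedded in polynomial dimension.

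\begin{theorem}\label{th-lower}
There is an absolute constant $c>0$ with the following property. For every $n\ge2$ there is a problem with $n$-dimensional state, seminorm costs and ambiguity sets of mean zero distributions, satisfying Assumption \ref{ass-sets}, such that
\[
\vG\ge c\,(n/\log n)^{1/3}\,\vS>0 .
\]
\end{theorem}

\begin{proof}
Let $T\ge2$, $m:=T^2$ and $k:=\lceil100\,T^2\log(2m)\rceil$. We construct a problem in dimension $kT$ with $\vG\ge T$ and $0<\vS\le5/2$. The theorem follows by choosing the largest $T$ with $kT\le n$ and padding the state. Small values of $n$ are covered by decreasing $c$.

\emph{Construction.} Consider the rooted tree of depth $T$ in which the children of each internal node are labelled by pairs $(i,\sigma)\in\{1,\dots,m\}\times\{-1,1\}$. We call $i$ the index of the child. Attach to each internal node $w$ a matrix $O_w\in SO(k)$, to be chosen below.

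Split $\R^{kT}$ into $T$ blocks of length $k$. If $w$ has depth $t-1$, associate with its child $(i,\sigma)$ the unit vector $\sigma O_we_i$, placed in block $t$. Let $Q_w$ be the uniform distribution on these $2m$ vectors. Let $\cQ_t$ be the convex hull of the distributions $Q_w$ over nodes $w$ of depth $t-1$.

For a leaf $\ell$, let $\ell_t$ be its ancestor of depth $t$, and let $\theta_{\ell,t}$ be the vector associated with $\ell_t$. Put $\theta_\ell:=\sum_t\theta_{\ell,t}$, and define the seminorm
\[
c_{T+1}(x):=\max_\ell|\ip{\theta_\ell}{x}| .
\]
In the game, nature can generate the vectors along the path to a uniformly random leaf $\ell$. Then $x_{T+1}=\theta_\ell$, so $\vG\ge T$. Also $\vS>0$, since Jensen's inequality gives $\vS\ge\E\,c_{T+1}(\xi_1)=1$.

\emph{Static value.} By multilinearity it suffices to consider $\xi_t\sim Q_{w_{t-1}}$, where $w_0,\dots,w_{T-1}$ are fixed nodes of depths $0,\dots,T-1$. Thus $\xi_t=\sigma_tO_{w_{t-1}}e_{i_t}$ with independent uniform labels $(i_t,\sigma_t)$. We split $\ip{\theta_\ell}{x_{T+1}}=\sum_t\ip{\theta_{\ell,t}}{\xi_t}$ into two parts.

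The first part consists of the stages with $\ell_{t-1}=w_{t-1}$. Such a stage contributes $\pm1$ if $\ell_t$ has index $i_t$, and zero otherwise. If stages $t<t'$ both contribute, then $i_t$ is the index of the depth $t$ ancestor of $w_{t'-1}$. For each pair $t<t'$ this last event does not involve $\ell$ and has probability $1/m$. The number of contributing stages is at most one plus the number of pairs for which the event occurs. Hence the maximum over $\ell$ of the absolute value of the first part has expectation at most $1+T^2/(2m)=3/2$.

For the second part put
\[
F(w,i,\sigma):=\max_\ell\Big|\sum_{t:\ \ell_{t-1}\ne w_{t-1}}\ip{\theta_{\ell,t}}{\sigma_tO_{w_{t-1}}e_{i_t}}\Big| .
\]
Let $i+j$ denote the vector $i$ with $j$ added to every coordinate, modulo $m$. We claim that the matrices can be chosen so that
\begin{equation}\label{diag}
\sum_{j=1}^mF(w,i+j,\sigma)\le m\qquad\text{for all }w,i,\sigma .
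\end{equation}
Since $i+j$ has the same distribution as $i$, this gives $\E F\le1$ and hence $\vS\le5/2$.

\emph{Choice of the matrices.} Take the $O_w$ independent and Haar distributed. Fix $w,i,\sigma$. For each of the $m$ terms in \eqref{diag}, fix a leaf in place of the maximum and a sign in place of the absolute value. Condition on all matrices other than $O_{w_0},\dots,O_{w_{T-1}}$. This fixes every vector $\theta_{\ell,t}$ that occurs, because $\ell_{t-1}\neq w_{t-1}$ in these terms.

The resulting sum is a linear function of $O_{w_0},\dots,O_{w_{T-1}}$ with mean zero. Each of the first $m$ columns of each matrix occurs at most once, paired with a unit vector. So the Lipschitz constant is at most $\sqrt{mT}$. By (F3), the sum exceeds $m$ with probability at most $\exp(-(k-2)m/(24T))$.

The number of choices that we fixed is at most
\[
(2m)^{T^2}\,(2m)^T\,\big(2(2m)^T\big)^m\le\exp\big(4mT\log(2m)\big).
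\]
Since $k-2>96\,T^2\log(2m)$, the union bound shows that \eqref{diag} holds with positive probability.
\end{proof}

The next example shows that Theorem \ref{th-mart} is sharp for $p=1$ up to a logarithmic factor.

\begin{example}
Let $T=n$ and $c_{T+1}(x)=\|x\|_\infty$. Draw one index $j$ uniformly from $\{1,\dots,n\}$, and let $\eta_t=\sigma_te_j$ with independent fair signs $\sigma_t$. By Khintchine's inequality, $v^{\rm mart}=\E|\sum_t\sigma_t|\ge\sqrt{n/2}$.

With independent noise a new index is drawn at every stage. Each coordinate $X$ of the final state then satisfies $\E e^{\pm X}=(1+(\cosh1-1)/n)^n\le e$. Therefore $v^{\rm ind}\le1+\log(2n)$. \hfill$\square$
\end{example}

Convexity and symmetry of the costs are not enough for a multiplicative bound, even in dimension one.

\begin{example}
Let $n=1$, $T=2$ and $c_3(x)=\max\{|x|-1,0\}$. For $j=1,\dots,m$ put $d_j:=4^{j-m}/2$ and $\beta_j:=8^{-j}$, and let $\alpha_j$ be probabilities proportional to $2^j$. The product $\delta:=\alpha_j\beta_jd_j$ does not depend on $j$.

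Let $\xi_1$ have the symmetric distribution with $|\xi_1|=1-d_j$ with probability $\alpha_j$. Let $Q^j$ put mass $\beta_j/2$ at each of $\pm2d_j$ and the remaining mass at zero. Let $\cQ_2$ be the convex hull of $Q^1,\dots,Q^m$.

Given $|\xi_1|=1-d_i$, the distribution $Q^j$ yields the expected cost $\frac12\beta_j\max\{2d_j-d_i,0\}$. This is zero for $j<i$, equals $\beta_id_i/2$ for $j=i$, and never exceeds $\beta_jd_j$. Hence
\[
\vG\ge m\delta/2,\qquad\vS\le\max_j\beta_jd_j\sum_{i\le j}\alpha_i\le2\delta .
\]
The ratio $\vG/\vS$ is thus at least $m/4$, with $m$ arbitrary. \hfill$\square$
\end{example}

Finally, the condition on the means in Theorem \ref{th-main}(ii) cannot be dropped.

\begin{example}
Let $n=1$, and let every $\cQ_t$ consist of all distributions on $\{-1,1\}$. Allow a control at the first stage only, so that the total cost is $|u_1+\xi_1+\dots+\xi_T|$. Then $\vS=T$. A controller who knows the product measure can cancel the mean of the sum, so $\vD\le\sqrt T$. \hfill$\square$
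\end{example}

\section{Conclusions}

Rectangularity makes the game and static formulations equal, and control models generally lack it. For unconstrained linear systems with norm-like costs, the two formulations nevertheless agree up to a factor that depends neither on the horizon nor on the ambiguity sets. The dynamic equations of the game therefore give a policy with a uniform guarantee for the static problem. For seminorm and subquadratic costs, convex ambiguity sets and known means, strong duality survives in the same approximate sense.

Two questions remain open. For seminorm costs the worst price of rectangularity lies between the orders $(n/\log n)^{1/3}$ and $n^{1/2}$, and we do not know the correct exponent. Hard constraints and costs with dead zones fall outside our assumptions, and for dead zones no bound on the ratio of values is possible. We do not know whether a horizon-free comparison holds in these cases when the noise in the static problem is enlarged by a factor depending only on $n$.

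\end{document}
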